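# A Short Proof of the Mean Squared Error Expansion for the Two-Stage Kernel Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1996) estimated E(Z | X) by regressing Z on X and an auxiliary variable Y and then smoothing the fitted values against X. We give a short proof of his expansion of the unconditional mean squared error, under his bandwidth conditions. The data are independent and identically distributed, and the kernel is a bounded, compactly supported density with mean zero. Near the point of interest, X has positive density, Y and the conditional variance are bounded, the averaged conditional variance is continuous, and the joint density and bivariate regression function have bounded second derivatives. No lower bound or inverse moment condition on the joint density is needed. The proof rests on an elementary moment inequality, a deletion identity, and the Efron–Stein inequality.

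## 1. INTRODUCTION

Smoothing in several stages has been used to exploit auxiliary variables by Chen [3, 4], by Chen, Yang and Hafner [5] for time series, and by Xie and Shao [12] together with dimension reduction. This paper concerns the main result of [3].

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,Z)$, and put $K_h(t)=h^{-1}K(t/h)$. The two-stage smoother of $m(x)=E(Z\mid X=x)$ is

$$
\hat m(x)=\frac{\sum_k K_{h_3}(x-X_k)\hat f(X_k,Y_k)}{\sum_k K_{h_3}(x-X_k)},\qquad
\hat f(s,y)=\frac{\sum_j K_{h_1}(s-X_j)K_{h_2}(y-Y_j)Z_j}{\sum_j K_{h_1}(s-X_j)K_{h_2}(y-Y_j)}. \tag{1}
$$

When the corresponding denominator vanishes, we set $\hat m(x)=0$ or $\hat f(X_k,Y_k)=Z_k$. The second case cannot occur if $K(0)>0$.

The only derivation of the mean squared error of (1) that we know is the original one. It replaces the denominators by their limits in probability and expands the square. The main term is then split into a diagonal part and seven patterns of coinciding indices, and a cross term remains to be evaluated. Taking expectations after such a replacement is delicate, because the joint density may approach zero.

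We never divide by the joint density. An expectation over a design point supplies a factor of the density, and this factor cancels the random denominator, with an error that is uniformly small even where the density vanishes. The noise variance then follows from Fubini's theorem. Deleting one observation gives the mean of the first-stage bias and shows that this bias is essentially nonrandom, so no cross term has to be computed.

Several ingredients have precedents. The comparison with the smoother that knows $E(Z\mid X,Y)$ is Chen's. Arguing through the weights of a smoother goes back to Stone [11], and Lin and Han [9] study column sums of kernel weights when the density is bounded below. Lemma 4.1 builds on the familiar inverse binomial moment bound [8, Lemma 4.1]. Estimate (8) is a version of the bias bound for self-normalized averages [1, Theorem 2.1], and moments of ratios are treated in general in [6]. We prove what we need of all these. The one result we quote is the Efron–Stein inequality [7, 10].

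Section 2 states the results and Section 3 summarizes the method. The conditions and all proofs are in Section 4.

## 2. ASYMPTOTIC PROPERTIES OF THE TWO-STAGE SMOOTHER

We keep the notation of [3]. The densities of $(X,Y)$ and $X$ are $p(x,y)$ and $p(x)$, and

$$
f(x,y)=E(Z\mid X=x,Y=y),\qquad v(x,y)=\operatorname{Var}(Z\mid X=x,Y=y),
$$
$$
u(x)=\operatorname{Var}(f(X,Y)\mid X=x),\qquad w(x)=E(v(X,Y)\mid X=x).
$$

The kernel enters through $k_1=\int K^2$, $k_2=\int z^2K(z)\,dz$ and

$$
d(\theta)=\frac1{k_1}\int L_\theta^2(z)\,dz,\qquad L_\theta(z)=\int K(z+\theta t)K(t)\,dt .
$$

With subscripts denoting partial derivatives, the bias functions are

$$
s_1(x)=m''(x)p(x)+2m'(x)p'(x),\qquad s_2(x)=\int (f_{xx}\,p+2f_x\,p_x)(x,y)\,dy .
$$

**THEOREM 2.1** (Chen [3, Theorem 2.1]). *Assume the kernel and smoothness conditions (A1)–(A3) of Section 4 at $x$, and fix $\theta>0$. If $h_3\to0$, $h_1=\theta h_3$, $h_2=o(h_3)$ and $nh_1^2h_2\to\infty$, then*

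$$
E(\hat m(x)-m(x))^2=\frac{D_1(x,\theta)}{nh_3}+\frac14D_2(x,\theta)h_3^4+o\Big(\frac1{nh_3}+h_3^4\Big), \tag{2}
$$

*where*

$$
D_1(x,\theta)=\frac{k_1(u(x)+d(\theta)w(x))}{p(x)},\qquad D_2(x,\theta)=\frac{k_2^2(s_1(x)+\theta^2s_2(x))^2}{p^2(x)} .
$$

*Remarks.* 1. Conditions (A1)–(A3) follow from (C1)–(C4) of [3]. Here the word "finite", which (C2) applies to the support in $y$ and to the second derivatives of the density, is read as "bounded near $x$". Condition (C5) is not used.

2\. If $D_1,D_2>0$, the leading terms of (2) have minimum $\frac54D_1^{4/5}D_2^{1/5}n^{-4/5}$, attained at $h_3=(D_1/(nD_2))^{1/5}$. This is the quantity that [3] compares with its Nadaraya–Watson counterpart.

3\. Differentiability of the joint density must be understood to hold across the boundary of its support. If the density jumps along a sloping boundary, (2) can fail. An example ends Section 4.

The same proof gives the integrated expansion of [3, Theorem 2.3] and two extensions. Theorem 2.1 does not depend on them.

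**THEOREM 2.2.** *If the hypotheses of Theorem 2.1 hold at every point of a compact interval $\mathcal A$, then (2) may be integrated over $\mathcal A$, with a remainder of the same order.*

**THEOREM 2.3.** *Theorem 2.1 remains true after either of the following changes.*

(i) *$K$ is symmetric, and $nh_1^2h_2\to\infty$ is weakened to $nh_1h_2\to\infty$.*

(ii) *The set $B$ in (A2) is a compact interval, and the $y$-derivatives of $p$ are required only on $I\times B$, one-sided at the ends. Thus $p$ may jump at the two fixed endpoints of $B$.*

## 3. SUMMARY

After multiplication by the outer denominator, the error of (1) is a sum of three terms. The first is an ordinary sample mean and produces $u$ and $s_1$. The second is the averaged first-stage bias, which is asymptotically constant and produces $s_2$. The third is noise, orthogonal to the other two. Its variance is asymptotically that of a single smoothing with the kernel $K_{h_3}*K_{h_1}$, which produces $d(\theta)w$.

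## 4. ASSUMPTIONS AND PROOFS

Let $I$ be a bounded open interval containing $x$, let $B$ be a bounded Borel set, and let $J$ be a bounded open interval containing the closure of $B$.

**(A1)** $K$ is a bounded probability density vanishing outside some $[-c_0,c_0]$, and $\int zK(z)\,dz=0$.

**(A2)** $p(x)>0$, and $p(s,y)=0$ for $s\in I$, $y\notin B$. The functions $p(s,y)$ and $f(s,y)$ and their first two derivatives in $y$ are bounded on $I\times J$. Their first two derivatives in $s$ are bounded on $I\times B$.

**(A3)** $v$ is bounded on $I\times B$, and $w$ is continuous at $x$.

The Hölder conditions in [3] give these bounds for $f$ and $v$. Indeed, by the mean value theorem, a bound for a function on a fixed bounded interval and a Hölder bound for its second derivative together bound its first two derivatives. Differentiation under the integral sign shows that $m$ and the marginal density have two bounded derivatives near $x$, and $u$ is likewise continuous there.

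Throughout, $n$ is large and $\lesssim$ means inequality up to a constant. Put

$$
h=h_3,\qquad r^2=\frac1{nh}+h^4,\qquad \delta=\frac{(\sup K)^2}{nh_1h_2}.
$$

The bandwidth conditions give $r\to0$ and

$$
n^{-1}\lesssim\delta=o(h),\qquad h_2\delta\lesssim r^2. \tag{3}
$$

Write $W=(X,Y)$, $W_k=(X_k,Y_k)$, $f_k=f(W_k)$ and $p_k=p(W_k)$. For $\xi=(s,y)$ let

$$
a(\xi)=K_h(x-s),\qquad \kappa(\xi,W)=K_{h_1}(s-X)K_{h_2}(y-Y).
$$

All points $\xi$, and all integrals $d\xi$, range over the strip $\mathcal R=[x-c_0h,x+c_0h]\times J$. Taylor's formula, applied in one variable at a time, gives uniformly on $\mathcal R$

$$
q(\xi):=E\kappa(\xi,W)=p(\xi)+O(h^2). \tag{4}
$$

Define

$$
a_k=a(W_k),\qquad \kappa_{kj}=n^{-1}\kappa(W_k,W_j)\in[0,\delta],\qquad P_k=\sum_j\kappa_{kj},\qquad b_{kj}=\kappa_{kj}/P_k ,
$$

with $b_{kj}=\mathbf 1\{j=k\}$ if $P_k=0$. Each row $b_k$ is a probability vector, and $P_kb_k=\kappa_k$. Only rows with $W_k\in\mathcal R$ will be considered, since almost surely $a_k=0$ for the others.

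With $\hat p=n^{-1}\sum_ka_k$, we have the exact decomposition

$$
T:=\hat p\,(\hat m(x)-m(x))=T_0+T_1+T_2, \tag{5}
$$

where

$$
T_0=\frac1n\sum_ka_k(f_k-m(x)),\qquad T_1=\frac1n\sum_ka_k\beta_k,\qquad T_2=\sum_jc_j(Z_j-f_j),
$$
$$
\beta_k=\sum_jb_{kj}(f_j-f_k),\qquad c_j=\frac1n\sum_ka_kb_{kj}.
$$

**LEMMA 4.1.** *If $S$ is a finite sum of independent random variables with values in $[0,\delta]$, then*

$$
E\,\frac{(S-ES)^2}{\delta+S}\le2\delta .
$$

*Proof.* By scaling, take $\delta=1$. Write $S=\sum_j S_j$, $\lambda=ES$ and $\rho=E[1/(1+S)]$. Independence and $1+S-S_j\ge S$ give

$$
\lambda\rho\le\sum_jES_j\cdot E\frac1{1+S-S_j}=E\sum_j\frac{S_j}{1+S-S_j}\le1 .
$$

On expanding $((1+S)-(1+\lambda))^2$, the required expectation becomes $(1+\lambda)(\rho+\lambda\rho-1)\le(1+\lambda)\rho\le2$. ∎

**LEMMA 4.2.** *Let $\ell(s)=(K_h*K_{h_1})(x-s)$. Under the conditions of Theorem 2.1, for every bounded measurable $g$,*

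$$
E\sum_jc_j^2\,g(W_j)=\frac1nE[\ell^2(X)g(W)]+o(r^2).
$$

*In particular, $E\sum_jc_j^2\lesssim r^2$.*

*Proof.* Let $E'$ be expectation with $W_1,W_2$ held at points $\xi_1,\xi_2\in\mathcal R$, and let $|\cdot|$ be the Euclidean norm. For $k=1,2$,

$$
p_kb_k-\kappa_k=(p_k-P_k)b_k,\qquad |b_k|^2\le\max_jb_{kj}\le\min\Big(1,\frac\delta{P_k}\Big)\le\frac{2\delta}{\delta+P_k}.
$$

By (4), $E'P_k=p_k+O(h^2+\delta)$. Lemma 4.1 with $S=P_k$ therefore gives, uniformly in $\xi_1,\xi_2$,

$$
E'|p_kb_k-\kappa_k|^2\lesssim\eta:=h^4+\delta^2,\qquad\text{while}\qquad E'|\kappa_k|^2\le\delta E'P_k\lesssim\delta . \tag{6}
$$

Put $\langle\alpha,\alpha'\rangle=\sum_j\alpha_j\alpha'_jg(W_j)$. By exchangeability,

$$
E\sum_jc_j^2g(W_j)=\frac1nE\big[a_1^2\langle b_1,b_1\rangle\big]+\frac{n-1}n\iint a(\xi_1)a(\xi_2)\,E'\langle p_1b_1,p_2b_2\rangle\,d\xi_1d\xi_2 .
$$

The first term is $o(1/(nh))$, because $\int a^2d\xi\lesssim1/h$ and, by (6), $p_1E'|b_1|^2\le E'|p_1b_1|\to0$ uniformly.

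In the double integral, replace $\langle p_1b_1,p_2b_2\rangle$ by $\langle\kappa_1,\kappa_2\rangle$. Both vanish unless $|y_1-y_2|\le2c_0h_2$, and the integral of $a(\xi_1)a(\xi_2)$ over that set is $O(h_2)$. By (6) and the Cauchy–Schwarz inequality, the error is $O(h_2\eta+h_2\sqrt{\eta\delta})$. This is $o(r^2)$, since (3) gives $h_2\eta=o(r^2)$ and $h_2\delta\lesssim r^2$.

In $\langle\kappa_1,\kappa_2\rangle$, the terms $j=1,2$ contribute $O(h_2\delta^2)=o(r^2)$. Since $\int a(\xi)\kappa(\xi,W)\,d\xi=\ell(X)$ almost surely, Fubini's theorem shows that each of the other $n-2$ terms contributes exactly $n^{-2}E[\ell^2(X)g(W)]$. As $E\ell^2(X)\lesssim1/h$, both assertions follow. ∎

The Efron–Stein inequality [2, Theorem 3.1] states that if $F,F^{(1)},\dots,F^{(n)}$ are square-integrable functions of independent variables $W_1,\dots,W_n$, and $F^{(j)}$ does not depend on $W_j$, then $\operatorname{Var}F\le\sum_jE(F-F^{(j)})^2$.

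**LEMMA 4.3.** *Under the conditions of Theorem 2.1,*

$$
\operatorname{Var}T_1\lesssim h^2r^2\qquad\text{and}\qquad ET_1=\tfrac12k_2h_1^2s_2(x)+o(h^2).
$$

*Proof.* For $j\ne k$, let $\beta_k^{(j)}$ be $\beta_k$ computed without observation $j$. By (A2), $|f_j-f_k|\lesssim h$ whenever $\kappa_{kj}\ne0$, so $\beta_k$ and $\beta_k^{(j)}$ are $O(h)$. The identity $\beta_k=(1-b_{kj})\beta_k^{(j)}+b_{kj}(f_j-f_k)$ then gives

$$
|\beta_k-\beta_k^{(j)}|\lesssim h\,b_{kj}. \tag{7}
$$

Thus $T_1$ differs from $n^{-1}\sum_{k\ne j}a_k\beta_k^{(j)}$, which does not depend on $W_j$, by $O(h(a_j/n+c_j))$. The Efron–Stein inequality and Lemma 4.2 yield

$$
\operatorname{Var}T_1\lesssim h^2\Big(n^{-1}Ea_1^2+E\sum_jc_j^2\Big)\lesssim h^2r^2 .
$$

For the mean, hold $W_1$ at $\xi$, denote the resulting expectation by $E_\xi$, and put

$$
\bar\beta(\xi)=E_\xi\beta_1,\qquad \mu(\xi)=E[\kappa(\xi,W)(f(W)-f(\xi))].
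$$

By definition, $\sum_j\kappa_{1j}(f_j-f_1-\beta_1)=0$. Using (7), $\kappa_{1j}\le\delta$ and $\sum_jb_{1j}=1$, we get

$$
\sum_{j\ge2}\kappa_{1j}\big(f_j-f_1-\beta_1^{(j)}\big)=O(\delta h).
$$

Now $\beta_1^{(j)}$ is independent of $W_j$. Its mean is $\bar\beta(\xi)+O(h/n)$, by (7) and $E_\xi b_{1j}\le1/(n-1)$. Taking expectations gives, uniformly in $\xi$,

$$
q(\xi)\bar\beta(\xi)=\mu(\xi)+O(\delta h). \tag{8}
$$

By (3), (4) and $\bar\beta=O(h)$, it follows that

$$
ET_1=\int a\,p\,\bar\beta\,d\xi=\int a\,\mu\,d\xi+o(h^2). \tag{9}
$$

In the last integral, integrate first over the second coordinate of $\xi$. This replaces $f(\xi)$ by $f(s,Y)+O(h_2^2)$. Hence, with $\sigma=-hU$ and $\tau=-h_1U'$, where $U,U'$ are independent with density $K$,

$$
\int a\,\mu\,d\xi=\int_BE\big[\{f(x+\sigma+\tau,y)-f(x+\sigma,y)\}\,p(x+\sigma+\tau,y)\big]\,dy+O(h_2^2).
$$

By Taylor's formula at $(x,y)$, the expression in square brackets is

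$$
f_xp\,\tau+(f_{xx}p+f_xp_x)\,\sigma\tau+\tfrac12(f_{xx}p+2f_xp_x)\,\tau^2 ,
$$

up to a remainder that is $o(h^2)$ for each $y$ and $O(h^2)$ uniformly. Since $E\tau=E\sigma\tau=0$ and $E\tau^2=k_2h_1^2$, dominated convergence finishes the proof. ∎

*Proof of Theorem 2.1.* The term $T_0$ is a sample mean, with

$$
ET_0=\int K(z)\{m(x-hz)-m(x)\}p(x-hz)\,dz=\tfrac12k_2h^2s_1(x)+o(h^2),
$$
$$
n\operatorname{Var}T_0=\int K_h^2(x-s)\{u(s)+(m(s)-m(x))^2\}p(s)\,ds-(ET_0)^2=\frac{k_1u(x)p(x)+o(1)}{h}.
$$

Given $W_1,\dots,W_n$, the term $T_2$ is centered, so it is orthogonal to $T_0+T_1$. Lemma 4.2 with $g=v\mathbf 1_{I\times B}$ gives

$$
ET_2^2=\frac1n\int\ell^2(s)w(s)p(s)\,ds+o(r^2)=\frac{k_1d(\theta)w(x)p(x)}{nh}+o(r^2).
$$

Here we used $h\int\ell^2=\int(K*K_\theta)^2=\int L_\theta^2$. The last equality holds even for asymmetric $K$, because $K*K_\theta$ and $L_\theta$ have Fourier transforms of equal modulus.

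By Lemma 4.3, $T_1$ is within $o(r)$, in $L^2$, of the constant $\frac12k_2\theta^2h^2s_2(x)$. Therefore

$$
ET^2=p^2(x)\Big\{\frac{D_1(x,\theta)}{nh}+\frac14D_2(x,\theta)h^4\Big\}+o(r^2). \tag{10}
$$

It remains to replace $\hat p$ by $p(x)$ in (5). Put $e=\hat m(x)-m(x)$ and $M=E(e^2\mid W_1,\dots,W_n)$. Given the design, $\hat m(x)$ is either zero or a fixed convex combination of responses with bounded second moments. Hence $M\lesssim1$. Also $E\hat p=p(x)+O(h^2)$, so the formula for the fourth moment of a sample mean gives

$$
E(\hat p-p(x))^4\lesssim h^8+n^{-2}(Ea_1^2)^2+n^{-3}Ea_1^4\lesssim r^4.
$$

By the Cauchy–Schwarz inequality,

$$
E(T-p(x)e)^2=E[(\hat p-p(x))^2M]\lesssim r^2(EM^2)^{1/2}\lesssim r^2(Ee^2)^{1/2}.
$$

The right side is $O(r^2)$, so (10) gives $Ee^2\lesssim r^2\to0$. The right side is therefore $o(r^2)$. Thus $p^2(x)Ee^2=ET^2+o(r^2)$, which is (2). ∎

*Proof of Theorem 2.2.* By compactness, the bounds in (A2) and (A3), and a positive lower bound for $p(x)$, can be chosen uniformly on $\mathcal A$. Each $o$-term above is then an $O$-term uniformly in $x$. So the remainder in (2), divided by $r^2$, is bounded and tends to zero pointwise. Apply dominated convergence. ∎

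*Proof of Theorem 2.3.* (i) The condition $\delta=o(h)$ was needed only in (9). Elsewhere $\delta\to0$ suffices.

Hold $W_1$ at $\xi=(s,y)$. For $j\ge2$, replace $f_j-f_1$ by its conditional mean $\varphi_j$ given $(|X_j-s|,|Y_j-y|)$. Since $K$ is symmetric, the weights $\kappa_{1j}$ and $b_{1j}$ depend only on these distances, so $\bar\beta$ and $\mu$ are unchanged.

Now $\varphi_j$ is the ratio of the sums of $(f-f(\xi))p$ and of $p$ over the four points $(s\pm|X_j-s|,\,y\pm|Y_j-y|)$. When $\kappa_{1j}\neq0$, these sums are $O(h^2)$ and $4p(\xi)+O(h^2)$, and $\varphi_j=O(h)$. Hence $|\varphi_j|\lesssim\gamma:=\min(h,h^2/p(\xi))$.

The derivation of (8) now gives the error $O(\delta\gamma)$, and both $q\bar\beta$ and $\mu$ are $O(q\gamma)$. With (4), this yields

$$
h^{-2}|p\bar\beta-\mu|(\xi)\lesssim\min\{1,\ \delta/p(\xi),\ p(\xi)/h\}+h .
$$

At $\xi=(x-hz,y)$ the right side tends to zero if $p(x,y)>0$. It also does if $p(x,y)=0$, because nonnegativity then forces $p_x(x,y)=0$ and $p(\xi)=O(h^2)$. Dominated convergence gives (9).

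(ii) Only (4) is affected, and only on the layer where $y$ is within $c_0h_2$ of an endpoint of $B$. Since $\bar\beta$ and $\mu$ are $O(h)$, the layer contributes $O(hh_2)=o(h^2)$ to (9).

A density with mean zero has mass on both sides of zero, so $p\lesssim q+h$ on the layer. Estimate (6) holds there with $q(\xi_k)$ in place of $p_k$, and hence $E'|p_kb_k|^2\lesssim\delta+h^2$ throughout $\mathcal R$. This suffices for the diagonal term in Lemma 4.2. In the double integral, pairs with a point in the layer add an error $O(h_2^2(\delta+h^2))=o(r^2)$. ∎

*The example for Remark 3.* Let $X$ and $Y-X$ be independent and uniform on $[-\frac12,\frac12]$ and $[0,1]$, and let $Z=XY$. Take $K$ uniform on $[-1,1]$, $x=0$, $h=n^{-1/6}$ and $h_2=n^{-1/3}$. Then $s_1(0)=2$, and differentiation inside the support gives $s_2(0)=0$. So (2) would say $Ee^2\sim h^4/9$.

Estimate (8) used no smoothness of $p$, and $q\ge\frac12$ on the part of the support in $\mathcal R$. There $\bar\beta=\mu/q+o(h^2)$, where $\mu/q$ is the average of $f-f(\xi)$ over the part of the kernel window lying in the support. This average is zero if the window meets neither edge, and it is $O(h^2)$ in a layer of width $O(h)$ along the lower edge. Along the upper edge, at $y=1+s-th_1$ with $0\le t\le1+h_2/h_1$, it is $\frac12(1-t)h_1+o(h)$.

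Thus $ET_1\sim h_1^2/4$, while $ET_0=h^2/3$. Since $(ET)^2\le E\hat p^2\,Ee^2$ and $E\hat p^2\to1$,

$$
\liminf\,h^{-4}Ee^2\ge\Big(\frac13+\frac{\theta^2}4\Big)^2>\frac19 .
$$
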